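# Privacy Is Almost Free in Adaptive Data Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Differential privacy makes it safe to reuse a dataset, but it appears to be far stronger than this purpose requires. It constrains every dataset and events of negligible probability, while statistical validity concerns average behavior on a random sample. We show that the two nevertheless have essentially the same sample complexity.

Fix any task whose error is a maximum of bounded expectations, such as learning with a bounded loss. Suppose that some mechanism gives valid answers to $k$ adaptively chosen instances, over an arbitrary data universe, from $n\le k^{1-\gamma}$ samples. Then an $(\varepsilon,\delta)$-differentially private mechanism answers $k$ instances from $n\cdot\mathrm{polylog}(k/\delta)$ samples, for any fixed $\varepsilon$ and any fixed loss in accuracy. Privacy covers the whole interaction. The statement fails when $n$ is of order $k$.

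The main ingredient is a new composition theorem. Any $k$ adaptively chosen algorithms that use $m$ i.i.d. samples and have constant approximate max-information can be run privately on $\tilde O(\sqrt{mk}+mk^{\gamma})$ records. Known methods need about $m\sqrt k$. Our mechanism retires overused *sets* of records and samples around them using Shearer's measure from the Lovász Local Lemma.

## 1 Introduction

A conclusion drawn from a sample is useful only if it holds for the population. The usual guarantees of this kind assume that the analysis was chosen before the sample was seen. They break down when the same data serve many analyses, each chosen in light of the previous ones.

Dwork, Feldman, Hardt, Pitassi, Reingold and Roth showed that differential privacy restores these guarantees [DFH+15a]. In [DFH+15b] they extended the approach to general sequences of algorithms, gave a second approach based on description length, and unified the two through approximate max-information. They closed by asking whether some other method could generalize better than differential privacy does.

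For estimates of means, the dependence on the accuracy can indeed be improved [GLL+26]. The broader question concerns the number of analyses and their complexity. An analyst may train a classifier, fit a model or estimate a distribution in every round. Could a mechanism that only has to prevent overfitting serve her with far less data than a private one? We show that it cannot, throughout the regime in which the analyses outnumber the samples.

### 1.1 Our Results

A *task* consists of a finite set $Z$ of values, a finite set $Y$ of answers and, for each $y\in Y$, a finite set $\Phi_y$ of *tests* $\phi:Z\to[-1,1]$ that includes the zero function. The error of $y$ on a distribution $D$ is
$$\mathrm{err}(y,D)=\max_{\phi\in\Phi_y}\mathbb E_{z\sim D}[\phi(z)]\in[0,1].$$
The error on a dataset is the error on its empirical distribution. Some examples:

- The tests $\pm(z-y)$ give statistical queries.
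- The tests $\ell(y,z)-\ell(h,z)$ for $h\in\mathcal H$ give the excess risk of any learning problem with a loss in $[0,1]$, proper or improper.
- The tests $\mathbf 1[z<y]-\frac12$ and $\mathbf 1[z>y]-\frac12$ give approximate medians.

A *mechanism* holds a dataset $S\in X^n$. In each of $k$ rounds the analyst chooses a map $f_j:X\to Z$, depending on the earlier answers, and receives $y_j\in Y$. The map stands for her choice of features, labels and preprocessing.

The mechanism is *$\alpha$-valid* if $\mathbb E\,\mathrm{err}(y_j,f_j(\mathcal P))\le\alpha$ for every $j$, every analyst and every distribution $\mathcal P$, when $S\sim\mathcal P^n$. It is *$\alpha$-accurate* if $\mathbb E\,\mathrm{err}(y_j,f_j(S))\le\alpha$ for every $j$, every analyst and every dataset $S$. Let $n(k,\alpha)$ be the least $n\ge1$ for which an $\alpha$-valid mechanism exists on every finite universe $X$.

**Theorem 1.** *For every $\gamma\in(0,1]$ there is a constant $c$ such that the following holds for every task, all $k,\alpha$ and all $\varepsilon,\delta,\eta\in(0,\frac1{10}]$. Suppose that $n=n(k,\alpha)\le\eta^4k/64$. Then on every finite universe there is an $(\varepsilon,\delta)$-differentially private mechanism for $k$ queries that is $(\alpha+36\eta)$-valid, is $(\alpha+28\eta)$-accurate, and uses at most*
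$$\Big(\frac{\ln(k/\delta)}{\varepsilon\eta}\Big)^{c}\cdot n\cdot\max\Big\{1,\frac n{k^{1-\gamma}}\Big\}$$
*records.*

The overhead does not depend on the task or the universe. For fixed $\varepsilon,\eta$ and inverse-polynomial $\delta$, it is polylogarithmic when $n\le k^{1-\gamma}$, and it is $k^{o(1)}$ in the whole range of the theorem. Nothing is assumed about how the valid mechanism works. Consequently, in this range every lower bound for answering $k$ queries privately gives a lower bound for adaptive data analysis, whatever its proof.

The restriction on $n$ is necessary. Medians can be answered with $O(k/\alpha^2)$ samples, by using fresh ones for each query. But a $\frac18$-accurate answer lies between the smallest and the largest data value with probability at least $\frac34$. For $\varepsilon<\frac14$, finding such a point from $N$ records with $(\varepsilon,\frac1{50N^2})$-differential privacy requires $N=\Omega(\log^*|Z|)$ [BNSV15]. Hence no task-independent bound on the overhead holds when $n$ is a large constant multiple of $k$.

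#### 1.1.1 An Amortized Composition Theorem

An algorithm $A$ on $m$ samples *solves* a task with error $\alpha$ if $\mathbb E\,\mathrm{err}(A(S),D)\le\alpha$ for every $D$, where $S\sim D^m$. It is *$\rho$-indistinguishable* [BGH+23, KKMV23] if, for every $D$, its output distributions on two independent samples from $D^m$ have expected total variation distance at most $\rho$. Every $\rho$-replicable algorithm [ILPS22] has this property.

**Theorem 2.** *For every $\gamma\in(0,1]$ there is a constant $c$ such that for all $m,k\ge1$ and $\varepsilon,\delta,\eta\in(0,\frac1{10}]$ there is a mechanism on*
$$n=\Big\lceil\Big(\frac{\ln(mk/\delta)}{\varepsilon\eta}\Big)^{c}\big(\sqrt{mk}+mk^{\gamma}\big)\Big\rceil$$
*records with the following properties. In each of $k$ rounds it receives an adaptively chosen randomized algorithm $A_j:X^m\to Y_j$ and returns $y_j\in Y_j$.*

1. *The interaction is $(\varepsilon,\delta)$-differentially private, whatever algorithms are submitted.*
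2. *Suppose that $A_j$ is always $\rho$-indistinguishable and solves a task on $X$ with error $\alpha$. The task may depend on the earlier answers. Then $\mathbb E\,\mathrm{err}(y_j,S)\le\alpha+4\rho+10\eta$ for every dataset $S$.*

The standard route makes each algorithm private [BGH+23] and applies advanced composition [DRV10], which takes $\tilde O(m\sqrt k)$ records. For $n\ge m^{1+\Omega(1)}$, Theorem 2 raises the number of analyses from about $n^2/m^2$ to about $n^2/m$.

This rate is optimal for each task separately, and it is governed by the max-information of [DFH+15b]. Let $M(\alpha,\beta)$ be the least number of samples with which the task can be solved *once* with error $\alpha$, by an algorithm whose $\beta$-approximate max-information is at most one bit on every i.i.d. input. Let $n_{\varepsilon,\delta}(k,\alpha)\ge n(k,\alpha)$ be the analogue of $n(k,\alpha)$ for $(\varepsilon,\delta)$-differentially private mechanisms.

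**Corollary 3.** *With parameters as in Theorem 1, every task satisfies*
$$n(k,\alpha)\ \ge\ \frac{\eta^4}{64}\min\Big\{k,\sqrt{k\,M(\alpha+10\eta,2\eta)}\Big\}$$
*and, if $M=M(\alpha,\eta)\ge1$,*
$$n_{\varepsilon,\delta}(k,\alpha+30\eta)\ \le\ \Big(\frac{\ln(Mk/\delta)}{\varepsilon\eta}\Big)^{c}\big(\sqrt{kM}+Mk^\gamma\big).$$

Thus for $k\ge M^{1+\Omega(1)}$, validity and privacy both cost $\tilde\Theta(\sqrt{kM})$ samples, up to the slack in accuracy.

Our results are information-theoretic and the mechanisms are not efficient. The exponent $c$ grows exponentially in $1/\gamma$, and we make no claim of optimality in $\varepsilon$ or $\eta$.

### 1.2 From Validity to Privacy

**Exposure.** Let the sample come from a known population of $O(n)$ individuals. An analyst can learn at most one bit about whether a given individual was sampled. If she erases the individuals she has nearly identified, the mechanism must answer from the others, and in a typical round it reveals only $O(n/k)$ bits about all of them together. From such a round we extract an indistinguishable algorithm on $m\approx n^2/k$ samples. Theorem 2 then takes us back to $\sqrt{mk}\approx n$ records. Ordinary composition would give only $n^2/\sqrt k$.

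**Retiring records.** Run an $m$-sample algorithm on a random part of $n$ records, and suppress its unlikely outputs. In squared Hellinger distance, the average record has influence about $m/n^2$, while the worst may have $m^2/n^2$. It is natural to track the accumulated influence of each record and retire the record when this grows too large.

However, the influence of a record depends on the other records. If $v$ matters only in the presence of $i$, then the retirement of $v$ reveals that $i$ is present. This changes later retirements, and the effect can cascade.

**Retiring sets of records.** In that situation we retire the *pair* $\{i,v\}$. Both records stay in service but are never used together again. More generally, every set of at most $r\approx1/\gamma$ records has a budget, and larger sets have much smaller budgets. Then $i$ has little effect on the retirement of any set that does not contain it.

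The sets that do contain $i$ must leave no trace on how the other records are sampled. Rejection sampling would leave such a trace. Shearer's measure does not: it avoids every retired set, and its marginal on the other records is exactly what it would be without $i$.

### 1.3 Related Work

The transfer from privacy to validity [DFH+15a] was sharpened and extended to minimization queries in [BNS+16], and [RRST16] bounds the max-information of approximately private algorithms. Subsampling and aggregation answer $k$ adaptive $m$-sample estimators with suitably restricted ranges from about $m\sqrt k$ samples [FS17, Bla23].

In the other direction, Hardt and Ullman [HU14] and Steinke and Ullman [SU15] proved lower bounds for statistical queries using fingerprinting codes. We borrow their one-time-pad reduction and the idea of erasing identified individuals. Limits of post hoc generalization appear in [NSS+18]. Ligett and Shenfeld [LS19] characterize the generalization of a given mechanism by a distribution-dependent stability notion. These results do not turn a valid mechanism into a private one.

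The equivalences between replicability, indistinguishability and privacy in [BGH+23, KKMV23] concern a single analysis. Keeping an adaptive interaction *replicable* can cost a factor $k^2$ [BBE+26]. Our notion of exposure is a Hellinger variant of average leave-one-out KL stability [FS18], and the information argument behind it is in the spirit of conditional mutual information [SZ20].

Records are retired on individual budgets in [KMS21, FZ21]. There the charge to a record is determined by that record and the public transcript, so no cascade arises. Cohen et al. [CLN+23] control a cascade in the special case of slices of sorted data. Our analysis reveals the state of everyone except one individual, as in joint differential privacy [KPRU14], and our randomized stopping rule is in the style of [HR10]. The sampling measure is due to Shearer [She85]; see also [SS05]. Its existence for hypergraphs follows from [GMP+24], and we include a short proof.

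## 2 Preliminaries and Basic Techniques

All input and output spaces are finite. We write $A(S)$ both for the output of an algorithm and for its distribution. The Hellinger distance is $H(p,q)=\|\sqrt p-\sqrt q\|_2$. We use that $\mathrm{TV}\le H$, that $H^2\le\mathrm{KL}$ (in nats), and that $H^2$ is jointly convex. Changing or deleting a fraction $a$ of a dataset changes any error by at most $2a$.

### 2.1 Differential Privacy

Write $P\approx_{\varepsilon,\delta}Q$ if $P(E)\le e^\varepsilon Q(E)+\delta$ and $Q(E)\le e^\varepsilon P(E)+\delta$ for all events $E$. A mechanism is *$(\varepsilon,\delta)$-differentially private* if, for every analyst, the laws of its answers on two datasets that differ in one record satisfy this relation. Such laws are within total variation distance $\varepsilon+\delta$.

We use the following form of the standard moment argument for composition [DRV10, BS16].

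**Lemma 4.** *Let $L\ge1$ and $\varepsilon\in(0,1]$. Let $P,Q$ be laws of a finite sequence of steps, with conditional laws $P_s,Q_s$ at step $s$. Suppose that along every sequence of outcomes*
$$e^{-\varepsilon/4L}Q_s\le P_s\le e^{\varepsilon/4L}Q_s\ \text{ for all }s,\qquad\sum_sH^2(P_s,Q_s)\le\frac{\varepsilon^2}{144L}.$$
*Then $P\approx_{\varepsilon,e^{-L}}Q$.*

*Proof.* Let $q=2L/\varepsilon$ and $u=\ln(P_s/Q_s)$, so that $|(q+1)u|\le1$. We have $\mathbb E_{Q_s}u\le0$. For $|x|\le1$ we have $e^x\le1+x+x^2$ and $|x|\le3|e^{x/2}-1|$. Therefore
$$\mathbb E_{P_s}e^{qu}=\mathbb E_{Q_s}e^{(q+1)u}\le1+9(q+1)^2H^2(P_s,Q_s)\le e^{36q^2H^2(P_s,Q_s)}.$$
Hence the running product of the factors $e^{qu-36q^2H^2(P_s,Q_s)}$ is a supermartingale under $P$, which gives $\mathbb E_P(P/Q)^q\le e^L$. By Markov's inequality, $P[\ln(P/Q)>\varepsilon]\le e^{L-q\varepsilon}=e^{-L}$. The other direction is symmetric. ∎

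### 2.2 Generalization via Stability

The next lemma is the usual argument that stability implies generalization in expectation.

**Lemma 5.** *Let $A$ be an algorithm on $X^n$ whose outputs are answers to a task on $X$. Suppose that for each $i$ some algorithm $A^i$ that ignores the $i$th record satisfies $\mathrm{TV}(A(S),A^i(S))\le\xi$ for all $S$. Then for $S\sim\mathcal P^n$,*
$$\mathbb E\,\mathrm{err}(A(S),\mathcal P)\le\mathbb E\,\mathrm{err}(A(S),S)+4\xi.$$

*Proof.* Let $\phi_y$ be a test attaining $\mathrm{err}(y,\mathcal P)$. The quantity $\mathbb E_{\mathcal P}[\phi_y]-\phi_y(x_i)$ lies in $[-2,2]$ and has mean zero when $y\sim A^i(S)$. So its mean is at most $4\xi$ when $y\sim A(S)$. Average over $i$ and use $\frac1n\sum_i\phi_y(x_i)\le\mathrm{err}(y,S)$. ∎

### 2.3 Max-Information and Indistinguishability

Following [DFH+15b], $I^\beta_\infty(S;A(S))\le b$ means that
$$\Pr[(S,A(S))\in\mathcal O]\le2^b\Pr[(S',A(S))\in\mathcal O]+\beta$$
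for all events $\mathcal O$, where $S'$ is an independent copy of $S$.

**Lemma 6.** *A $\rho$-indistinguishable algorithm has $I_\infty^\rho\le0$ on every i.i.d. input. Conversely, suppose that an $m$-sample algorithm $A$ has $I_\infty^\beta\le1$ on every i.i.d. input. Then there is a $3\beta$-indistinguishable algorithm on $m\lceil2/\beta^2\rceil$ samples that has the same output law as $A$ under every $D$.*

*Proof.* Fix $D$ and let $Q=\mathbb E_S A(S)$. The distance between the joint and product laws is $\mathbb E\,\mathrm{TV}(A(S),Q)\le\mathbb E\,\mathrm{TV}(A(S),A(S'))$, which proves the first claim.

The converse is a soft-covering argument. Let $\bar A$ run $A$ on a random one of $t=\lceil2/\beta^2\rceil$ disjoint blocks. Split the vector $A(S)$ into $\min(A(S),2Q)$ and a remainder. By hypothesis, the remainder has expected mass at most $\beta$. Coordinate $y$ of the first part has variance at most $2Q(y)^2$. Hence $\mathbb E\|\bar A(S)-Q\|_1\le\sqrt{2/t}+2\beta\le3\beta$, and the triangle inequality finishes the proof. ∎

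## 3 From Validity to Max-Information

In this section we fix a task and a default value $z_*\in Z$.

**Definition 7.** An algorithm $A$ on $Z^N$ has *exposure* at most $\lambda$ if there are algorithms $A^1,\dots,A^N$, with $A^i$ ignoring the $i$th coordinate, such that
$$\sum_{i=1}^NH^2(A(z),A^i(z))\le\lambda\qquad\text{for every }z\in Z^N.$$

### 3.1 Valid Mechanisms Have Low Exposure

**Lemma 8.** *Let $n=n(k,\alpha)$ and $N\ge2n$. There is an algorithm on $Z^N$ with exposure at most $2n\ln(eN/n)/k$ and expected error at most $\alpha+4n/N$ on every dataset.*

*Proof.* **Hiding the unsampled values.** Identify $Z$ with a cyclic group, and let $\mathcal M$ be an $\alpha$-valid mechanism on $X=[N]\times Z^k$. We build a procedure $\mathcal M'$ that answers queries $u_j\in Z^N$.

It draws $n$ independent uniform indices from $[N]$; let $U$ be the set of these indices. It draws a uniform key $K_i\in Z^k$ for each $i\in U$ and starts $\mathcal M$ on the $n$ corresponding records $(i,K_i)$. Given $u_j$, it sets $c_i=u_{j,i}+K_{i,j}$ for $i\in U$ and draws $c_i$ uniformly for $i\notin U$. It passes the map $f_j(i,w)=c_i-w_j$ to $\mathcal M$ and returns the answer. Thus $\mathcal M'$ reads only the coordinates in $U$.

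The queries and answers have the same joint law in a second experiment. There, keys are drawn in advance for all $i$, the distribution $\mathcal P$ is uniform on $\{(i,K_i)\}_{i\le N}$, and the analyst sets $c_i=u_{j,i}+K_{i,j}$ for all $i$. The laws agree because each $K_{i,j}$ with $i\notin U$ is used only once, as a pad. In this experiment $f_j(\mathcal P)$ is the empirical distribution of $u_j$. So against every adaptive choice of queries,
$$\mathbb E\,\mathrm{err}(y_j,u_j)\le\alpha.\tag{1}$$

**An analyst who erases.** Fix a distribution $\pi$ on $Z^N$. In round $j$, given the history $h=(z_1,y_1,\dots,z_{j-1},y_{j-1})$, the analyst computes
$$E_h=\{i:\Pr[i\in U\mid h]>\tfrac12\}.$$
Since $|U|\le n$, we have $|E_h|\le2n$. She draws a fresh $z_j\sim\pi$, replaces its coordinates in $E_h$ by $z_*$, and submits the result as $u_j$.

For any $z\in Z^N$, let $A_h(z)$ be the law of $y_j$ given $h$ when $z$ is used as $z_j$. For $i\notin E_h$, let $A^i_h(z)$ be the same law conditioned also on $i\notin U$. For $i\in E_h$, let $A_h^i=A_h$. In both cases $A^i_h$ ignores coordinate $i$.

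Let $b_i=\mathbf 1[i\in U]$. For $i\notin E_h$, the mutual information between $b_i$ and $y_j$, given $h$ and $z_j=z$, is at least
$$\Pr[i\notin U\mid h]\cdot\mathrm{KL}\big(A_h^i(z)\,\|\,A_h(z)\big)\ge\tfrac12H^2(A_h(z),A^i_h(z)).$$
For $i\in E_h$ the Hellinger distance is zero. By the chain rule, these conditional informations sum over the rounds, in expectation, to at most the entropy of $b_i$. That entropy is at most $\frac nN\ln\frac{eN}n$.

Define $A$ and $A^i$ by averaging $A_h$ and $A^i_h$ over a uniform round $j$ and its history $h$. Joint convexity gives
$$\mathbb E_{z\sim\pi}\sum_iH^2(A(z),A^i(z))\le\frac{2n\ln(eN/n)}k.\tag{2}$$
For a fixed $z$, apply (1) to the analyst who behaves as above for $j-1$ rounds and then uses $z$. Her query differs from $z$ in at most $2n$ places. So $A$ has expected error at most $\alpha+4n/N$ on *every* $z$.

**Minimax.** The tuples $(A,A^1,\dots,A^N)$ with this error guarantee, in which $A^i$ ignores coordinate $i$, form a compact convex set. The left side of (2) is continuous and convex in the tuple and linear in $\pi$. By the minimax theorem, one tuple satisfies (2) for all $\pi$, including the point masses. ∎

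### 3.2 Trading Exposure for Sample Size

Repeating each record $\ell$ times divides the sample size by $\ell$. With a little randomization, it multiplies the exposure by only $O(\ell)$.

**Lemma 9.** *Let $A$ be an algorithm on $Z^{\ell s}$ with exposure at most $\lambda$ and expected error at most $\alpha$ on every dataset. For $\eta\in(0,1)$ there is an algorithm on $Z^s$ with exposure at most $16\ell\lambda/\eta$ and expected error at most $\alpha+2\eta$ on every dataset.*

*Proof.* For $0\le t\le\ell$ let $a_t=t^{-1/2}+(\ell-t)^{-1/2}$, omitting any undefined term. Then $a:=\sum_ta_t\le4\sqrt\ell$.

Divide the coordinates into $s$ groups of size $\ell$. Independently for each group $g$, choose a subset $T_g$ as follows. With probability $1-\eta$ take the whole group. Otherwise choose $t$ with probability $a_t/a$ and take a uniform subset of size $t$. On input $z\in Z^s$, put $z_g$ on $T_g$ and $z_*$ elsewhere, and run $A$ on the resulting dataset $u$. The expected error is at most $\alpha+2\eta$. For the algorithm that ignores $z_g$, do the same with $T_g=\emptyset$.

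Fix $g$ and the subsets of the other groups. As functions of $T=T_g$, define
$$R(T)=\sqrt{A(u)},\qquad H_p(T)=H(A(u),A^p(u)),\qquad\lambda_g(T)=\sum_{p\text{ in group }g}H_p(T)^2.$$
Let $x_t^2$ be the mean of $\lambda_g$ over sets of size $t$.

Take a uniformly random maximal chain $\emptyset=T^0\subset\dots\subset T^\ell$. If $p$ is the element added to $T^t$, then, because $A^p$ ignores coordinate $p$,
$$\|R(T^{t+1})-R(T^t)\|\le H_p(T^t)+H_p(T^{t+1}).$$
Given $T^t$, the element $p$ is uniform among $\ell-t$ choices. Given $T^{t+1}$, it is uniform among $t+1$ choices. So the root mean square of this step is at most $x_t/\sqrt{\ell-t}+x_{t+1}/\sqrt{t+1}$. By the triangle and Cauchy–Schwarz inequalities, for every $t'$,
$$\mathbb E\|R(T^{t'})-R(\emptyset)\|^2\le\Big(\sum_ta_tx_t\Big)^2\le a^2\sum_t\frac{a_t}ax_t^2\le\frac{16\ell}\eta\,\mathbb E\lambda_g(T_g).$$
The law of $T_g$ is a mixture of the laws of the $T^{t'}$, so the same bound holds for $\mathbb E\|R(T_g)-R(\emptyset)\|^2$. Average over the other groups, use joint convexity, and sum over $g$ using $\sum_g\lambda_g\le\lambda$. ∎

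In the next statement, an algorithm on zero samples is a fixed distribution over answers.

**Theorem 10.** *Let $\eta\le\frac1{10}$ and $n=n(k,\alpha)\le\eta^4k/64$. Then the task is solved with error $\alpha+10\eta$ by a $2\eta$-indistinguishable algorithm on $m\le64n^2/(\eta^5k)$ samples.*

*Proof.* Let $x=32n^2/(\eta^5k)\le n/(2\eta)$ and $s=\lceil x\rceil\le n/\eta$. Let $\ell=\lceil n/(\eta s)\rceil$, so that $N=\ell s$ lies in $[n/\eta,2n/\eta]$. Since $\ln(2e/\eta)\le1/(2\eta)$, Lemma 8 gives exposure at most $n/(\eta k)$. Lemma 9 then gives an algorithm $A$ on $Z^s$ with error at most $\alpha+6\eta$ on every dataset and exposure at most
$$\frac{32n^2}{\eta^3ks}\le\eta^2.$$
In particular, $\mathrm{TV}(A(z),A^i(z))\le\eta$ for all $z$ and $i$.

If $s=1$, the fixed distribution $A^1$ has error at most $\alpha+7\eta$ on every point mass. The error is convex in $D$, so the same holds for every $D$, and we take $m=0$.

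Otherwise we take $m=s\le2x$. By Lemma 5, $A$ solves the task with error $\alpha+10\eta$. Apply the Efron–Stein inequality to each coordinate of $\sqrt{A(S)}$. For independent $S,S'\sim D^m$ it gives
$$\mathbb E\,H^2(A(S),A(S'))\le2\sum_i\mathbb E\,H^2(A(S),A^i(S))\le2\eta^2.$$
So $A$ is $2\eta$-indistinguishable. ∎

## 4 Amortized Composition

We now prove Theorem 2. Fix a dataset $S=(x_1,\dots,x_n)$, and write $S_T$ for its restriction to $T\subseteq[n]$. Let $r=\lceil1/\gamma\rceil$ and set
$$L=\ln\frac{25kn^r}{\eta\delta},\qquad\kappa=\frac{\varepsilon^2\eta}{2^{r+21}L^4},\qquad\tau_s=\kappa^{2^{s-1}},\qquad\tau=\tau_r,\qquad\theta=\frac{\eta\tau}6,\qquad\nu=\frac{8m}{\eta^2\theta n}.$$
Here $\tau_s$ is the budget of a set of $s$ records, so $\tau_1=\kappa$ and $\tau_{s+1}=\tau_s^2$. The numbers $\theta$ and $\nu$ are the rates of two stages of subsampling.

Let $\Lambda=\ln(mk/\delta)/(\varepsilon\eta)\ge100$. For $n$ as in Theorem 2 we have $L=O(rc\Lambda)$ and $1/\kappa=O_r(c^4\Lambda^6)$. So if $c$ is large enough in terms of $r$, then $\tau^{-6}\le\Lambda^c$, and hence $n\ge\tau^{-6}(\sqrt{mk}+mk^{1/(r+1)})$. This implies the two inequalities we need:
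$$2\nu\le\kappa\tau\,k^{-1/(r+1)},\qquad4\nu k/\kappa\le\eta n.\tag{3}$$

### 4.1 A Single Round

Let $A:X^m\to Y$ be any randomized algorithm. Give $\Omega=Y\times[0,1]$ the product of counting and Lebesgue measure, and let $\|\cdot\|$ be the norm of $L^2(\Omega)$. For $s\in X^m$ define
$$\chi_s(y,t)=\mathbf 1\big[t<\Pr[A(s)=y]\big],$$
so that $\int\chi_s=\|\chi_s\|^2=1$.

Given $T\subseteq[n]$, take an independent $\mathrm{Poisson}(\nu)$ number of copies of each record in $T$, and order the copies at random. If there are at least $m$, let $\chi=\chi_s$ for the first $m$ copies $s$. Otherwise let $\chi=0$. Define $F(T)=\mathbb E\chi$, a function from $\Omega$ to $[0,1]$ of integral at most $1$.

Fix a default answer $y_*$ and define a distribution $B(T)$ on $Y$ by
$$B(T)(y)\ \propto\ \eta\,\mathbf 1[y=y_*]+\int_0^1g\big(F(T)(y,t)\big)\,dt,\qquad g(p)=p\,e^{-8L\max(0,\,1/2-p)}.$$
Both $F(T)$ and $B(T)$ depend only on the records in $T$. The joint influence of a set $J$ is
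$$D_JF(T)=\sum_{I\subseteq J}(-1)^{|I|}F(T\setminus I),$$
which vanishes unless $J\subseteq T$. We write $D_i$ for $D_{\{i\}}$.

**Lemma 11.** *For every $T\subseteq[n]$:*

1. $\sum_J(2\nu)^{-|J|}\|D_JF(T)\|^2\le1$.
2. *For every $i$ there are distributions $\tilde B$ and $\tilde B'$, within total variation distance $e^{-L}/\eta$ of $B(T)$ and $B(T\setminus i)$ respectively, such that*
$$e^{-32L\nu}\tilde B'\le\tilde B\le e^{32L\nu}\tilde B',\qquad H^2(\tilde B,\tilde B')\le\frac{64L^2}\eta\|D_iF(T)\|^2.$$
3. *If $A$ is $\rho$-indistinguishable and solves a task with error $\alpha$, and $|T|\ge4m/(\eta\nu)$, then $\mathbb E\,\mathrm{err}(B(T),S_T)\le\alpha+4\rho+2\eta$.*

*Proof.* (1) Let $b\in\{0,1\}^T$ mark the records that receive at least one copy. Its coordinates are independent with mean $q=1-e^{-\nu}$. Let $\psi(b)=\mathbb E[\chi\mid b]$, and let $\partial_J\psi$ be its iterated difference in the coordinates $J\subseteq T$.

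Deleting a record sets its coordinate to zero, so $D_JF(T)=q^{|J|}\,\mathbb E\,\partial_J\psi$. The $q$-biased Fourier coefficient of $\psi$ at $J$ is $(q(1-q))^{|J|/2}\,\mathbb E\,\partial_J\psi$. By Parseval's identity,
$$\sum_J\Big(\frac{1-q}q\Big)^{|J|}\|D_JF(T)\|^2=\mathbb E\|\psi\|^2\le1.$$
Finally, $q/(1-q)=e^\nu-1\le2\nu$.

(2) The functions $F=F(T)$ and $F'=F(T\setminus i)$ differ pointwise by at most $\nu\le\frac18$. Define $\tilde B$ and $\tilde B'$ by restricting both integrals to $\Gamma=\{F\ge\frac14\}$.

Off $\Gamma$ both functions are at most $\frac38$, and there $g(p)\le pe^{-L}$. So the restriction removes weight at most $e^{-L}$ from a total weight of at least $\eta$.

On $\Gamma$ both functions are at least $\frac18$. On $[\frac18,1]$ the function $\ln g$ is $16L$-Lipschitz and $\sqrt g$ is $8L$-Lipschitz. So the restricted weight vectors $w,w'$ agree coordinatewise up to a factor $e^{16L\nu}$, and
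$$\|\sqrt w-\sqrt{w'}\|_2^2\le\int_\Gamma\Big(\sqrt{g(F)}-\sqrt{g(F')}\Big)^2\le64L^2\|F-F'\|^2.$$
Normalizing at most squares the factor. It multiplies the squared distance by at most $1/\eta$, because $\big\|\frac u{\|u\|}-\frac v{\|v\|}\big\|^2\le\frac{\|u-v\|^2}{\|u\|\|v\|}$ for all nonzero vectors $u,v$.

(3) Let $D$ be the empirical distribution of $S_T$. For $s\sim D^m$, let $Q$ be the law of $A(s)$ and let $p=\mathbb E\chi_s$. Given their number, the copies are i.i.d. from $D$. By Chebyshev's inequality there are fewer than $m$ with some probability $\zeta\le\eta$, and $F(T)=(1-\zeta)p$. For independent $s,s'$,
$$\int p(1-p)=\mathbb E\int\chi_s(1-\chi_{s'})=\mathbb E\,\mathrm{TV}(A(s),A(s'))\le\rho.$$
So the region $\{p\ge\frac34\}$ carries at least $1-4\rho$ of the integral of $p$, and on this region $g(F(T))=F(T)$.

The vector $w(y)=\int_0^1 g(F(T)(y,t))\,dt$ therefore has mass at least $1-4\rho-\eta$, and $w\le Q$. Both $B(T)$ and $Q$ dominate $w/(1+\eta)$. Hence $\mathrm{TV}(B(T),Q)\le4\rho+2\eta$. ∎

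### 4.2 Sampling Around Retired Sets

A set of vertices of a hypergraph $G$ is *independent* if it contains no edge. The degree of a vertex is the number of edges containing it. Let $G-v$ be obtained by deleting $v$ and all edges through it. Let $G/T$ be obtained by deleting the vertices of $T$ and replacing each edge $e$ by $e\setminus T$.

**Lemma 12.** *Let $G$ have nonempty edges and maximum degree at most $\Delta$, where $\Delta\ge1$ and $6\theta\Delta\le1$. There is a unique distribution $\mu_G$ on sets $T$ of vertices such that*
$$\Pr[J\subseteq T]=\theta^{|J|}\,\mathbf 1[J\text{ is independent}]\qquad\text{for all }J.$$
*For every vertex $v$, the law of $T\setminus v$ is $\mu_{G-v}$, and $\Pr[v\in T\mid T\setminus v]\le\theta(1+3\theta)^\Delta$.*

*Proof.* Let $\Xi(G)=\sum_{I\text{ independent}}(-\theta)^{|I|}$, which is zero for a hypergraph with an empty edge. We show by induction on the number of vertices that every $G$ as in the statement has $\Xi(G)>0$ and, for every $v$,
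$$0\le\Xi(G/v)\le(1+3\theta)^\Delta\,\Xi(G-v),\qquad\Xi(G/v)\le3\,\Xi(G).\tag{4}$$

With no vertices, $\Xi(G)=1$. If $\{v\}$ is an edge, then $\Xi(G/v)=0$ and $\Xi(G)=\Xi(G-v)>0$.

Otherwise $G/v$ arises from $G-v$ by adding at most $\Delta$ nonempty edges, and the induction hypothesis applies to each intermediate hypergraph $G'$. Adding an edge $e$ changes $\Xi(G')$ by $-(-\theta)^{|e|}\,\Xi(G'/e)$. Repeated use of (4) gives $0\le\Xi(G'/e)\le3^{|e|}\,\Xi(G')$, so each addition multiplies $\Xi$ by at most $1+3\theta$. This proves the first part of (4), and in particular $\Xi(G/v)\le2\,\Xi(G-v)$. Then
$$\Xi(G)=\Xi(G-v)-\theta\,\Xi(G/v)\ge\tfrac23\,\Xi(G-v)>0,$$
which gives the second part.

By inclusion–exclusion, the prescribed containment probabilities are equivalent to $\mu_G(T)=\theta^{|T|}\,\Xi(G/T)$. These numbers are nonnegative, and they sum to one by the case $J=\emptyset$.

A set avoiding $v$ is independent in $G$ exactly when it is independent in $G-v$, which identifies the law of $T\setminus v$. Finally, given $T\setminus v=T'$, the probability that $v\in T$ is $\theta\,\Xi(G'/v)/\Xi(G'-v)$ with $G'=G/T'$, and (4) applies. ∎

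We use the lemma with $\Delta=1/\tau$, for which $(1+3\theta)^\Delta\le e^{\eta/2}\le1+\eta$.

### 4.3 The Mechanism

A *tuple* is a subset of $[n]$ of size between $1$ and $r$. The mechanism keeps a hypergraph $G$ whose edges are the retired tuples. A tuple is *live* in a round if it is independent in $G$ at the start of that round. Let $F_j$ and $B_j$ be the objects of Section 4.1 for the algorithm $A_j$, and let
$$h(x)=\tfrac12\min\{1,e^{2L(x-1)}\}.$$

> **Algorithm Retire**
>
> **Input:** a dataset $S\in X^n$.
>
> Start with no edges in $G$, and with $C_J=0$ for all nonempty $J\subseteq[n]$. **For** each submitted algorithm $A_j$ **do**
>
> 1. **If** $G$ has maximum degree at most $1/\tau$, let $\mu=\mu_G$. **Else** let $\mu$ be the point mass on $\emptyset$.
> 2. Draw $T\sim\mu$ and **output** $y_j\sim B_j(T)$.
> 3. Increase each $C_J$ by $\mathbb E_{T'\sim\mu}\|D_JF_j(T')\|^2$. Define the *wear* of $J$ as
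> $$W_J=\sum_{K\supseteq J,\ |K|\le r}\tau^{1-|K|}\,C_K.$$
> 4. Independently for each live tuple $J$, add $J$ to $G$ with probability $h(W_J/\tau_{|J|})$.

We call the probability in step 4 the *hazard* of $J$. A round *fails* if either of the following happens:

- some tuple $J$ is retired in that round while $W_J\le\tau_{|J|}/2$;
- at the end of the round, some tuple has not been retired although its hazards so far sum to more than $L$.

**Lemma 13.** *The probability that some round fails is at most $2\eta\delta/25$. In any round that is preceded by no failure:*

1. *The hazards of each tuple, including the current one, sum to at most $L+\frac12$.*
2. *$W_J\le2\tau_{|J|}$ for every tuple $J$.*
3. *At the start of the round, $G$ has maximum degree at most $1/\tau$ and at most $\eta n$ edges of size one.*

*Proof.* There are at most $n^r$ tuples. A failure of the first kind has probability at most $e^{-L}$ for each tuple and round. For the second kind, fix a tuple. The indicator that it has not been retired, times the exponential of its total hazard, is a supermartingale, because $(1-h)e^h\le1$. It therefore ever exceeds $e^L$ with probability at most $e^{-L}$. The total is at most $2kn^re^{-L}=2\eta\delta/25$.

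Claim 1 is immediate, since each hazard is at most $\frac12$.

By (3) we have $2\nu/\tau\le\frac12$, so $|K|\tau^{1-|K|}\le2\nu\,(2\nu)^{-|K|}$ for every nonempty $K$. By Lemma 11(1), the sum $\sum_vW_{\{v\}}$ therefore grows by at most $2\nu$ per round, and so does each $W_J$.

The wear of $J$ grows only while $J$ is live, since $\mu$ is supported on independent sets. By claim 1, there are at most $2L+1$ rounds in which $J$ is live and $W_J\ge\tau_{|J|}$ after step 3. Thus $W_J\le\tau_{|J|}+2\nu(2L+1)\le2\tau_{|J|}$, which is claim 2.

A tuple containing $v$ has at most $2^{r-1}$ subsets containing $v$. Hence
$$\sum_{J\ni v}W_J\le2^{r-1}W_{\{v\}}\le2^r\kappa.\tag{5}$$
Every edge of $G$ has wear above $\tau/2$, so the degree of $v$ is at most $2^{r+1}\kappa/\tau\le1/\tau$. Every edge of size one has wear above $\kappa/2$, so there are at most $4\nu k/\kappa\le\eta n$ of them. ∎

### 4.4 Privacy and Accuracy

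**Lemma 14.** *Retire is $(\varepsilon,\delta)$-differentially private.*

*Proof.* Fix the analyst's coins and a position $i$. A *history* lists the answers and the outcomes of all coin tosses in step 4, in a fixed order. Let $P$ be its law.

We define a second law $Q$ on histories. The answers, and the tosses for tuples avoiding $i$, come from running Retire on the positions $[n]\setminus i$ with the same parameters. The tosses for tuples containing $i$ follow the same rule as under $P$, and the second run ignores them. The law of the answers under $Q$ thus does not depend on $x_i$.

Along a history, write $G,C,W$ for the variables of the first run and $G-i,C',W'$ for those of the second. Failure always refers to the first run. For now, stop both processes after the first round that fails. By Lemmas 12 and 13, in every executed round the second run samples from the law of $T\setminus i$, where $T\sim\mu_G$. We check the conditions of Lemma 4 along an arbitrary stopped history.

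**The answers.** In round $j$ the two conditional laws are $\mathbb E_TB_j(T)$ and $\mathbb E_TB_j(T\setminus i)$. Replace them by the corresponding mixtures of the distributions in Lemma 11(2). This changes each stopped process by at most $ke^{-L}/\eta\le\delta/25$ in total variation.

After this change, the log-ratio of each answer is at most $32L\nu\le\varepsilon/(8L)$ in absolute value. By joint convexity, the squared Hellinger distances sum to at most
$$64L^2C_{\{i\}}/\eta\le128L^2\kappa/\eta.\tag{6}$$

**The effect of $i$ on the wear of other tuples.** For $K\not\ni i$ we have
$$D_KF_j(T)-D_KF_j(T\setminus i)=D_{K\cup i}F_j(T).$$
The triangle inequality, taken jointly over the rounds and over $T$, gives $|\sqrt{C_K}-\sqrt{C'_K}|\le\sqrt{C_{K\cup i}}$. For a tuple $J\not\ni i$ put
$$R_J=\sum_{K\supseteq J,\ i\notin K,\ |K|\le r}\tau^{1-|K|}\,C_{K\cup i}.$$
The terms of $W_J$ with $i\in K$ sum to $W_{J\cup i}$, which is zero if $|J|=r$. The square root of the sum of the other terms is within $\sqrt{R_J}$ of $\sqrt{W'_J}$. Therefore
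$$|W_J-W'_J|\le W_{J\cup i}+2\sqrt{W_JR_J}+R_J.$$
The right side does not decrease with time. Let $\sigma_J\tau_{|J|}$ be its value in the last executed round. We bound $\sum_J\sigma_J^2$, where all sums below are over tuples avoiding $i$.

For $|J|<r$, Lemma 13 gives $W_{J\cup i}\le2\tau_{|J|+1}=2\tau_{|J|}^2$. This is the reason for squaring the budgets. Together with (5), it yields
$$\sum_J\big(W_{J\cup i}/\tau_{|J|}\big)^2\le2\sum_JW_{J\cup i}\le2^{r+1}\kappa.$$

Next, each $K$ occurs in at most $2^r$ of the sums $R_J$. The terms with $|K|<r$ are paid for by the wear of $i$. Those with $|K|=r$ are bounded by Lemma 11(1) and (3):
$$\sum_JR_J\le2^r\Big(\tau W_{\{i\}}+\tau^{1-r}k(2\nu)^{r+1}\Big)\le3\cdot2^r\kappa\tau.$$
So the numbers $a_J=R_J/\tau_{|J|}$ sum to at most $3\cdot2^r\kappa\le1$. Using $W_J\le2\tau_{|J|}$ and $(2\sqrt{2a_J}+a_J)^2\le15a_J$, we conclude that
$$\sum_J\sigma_J^2\le2\cdot2^{r+1}\kappa+2\cdot45\cdot2^r\kappa\le2^{r+7}\kappa.\tag{7}$$

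**The tosses.** Tosses for tuples containing $i$ have the same conditional law under $P$ and $Q$. For $J\not\ni i$, the two hazards $h,h'\le\frac12$ satisfy $|\ln(h/h')|\le2L\sigma_J$, which is at most $\varepsilon/(8L)$ by (7). Since $h,h'\le\frac12$, the same bound holds for $|\ln\frac{1-h}{1-h'}|$. The squared Hellinger distance of the toss is at most
$$2(\sqrt h-\sqrt{h'})^2\le8L^2\sigma_J^2\,h.$$
By Lemma 13(1) and (7), all tosses together contribute at most $12L^3\cdot2^{r+7}\kappa$. Adding (6) gives a total of at most $\varepsilon^2/(576L)$.

**Conclusion.** Lemma 4 applies with $\varepsilon/2$ in place of $\varepsilon$. Let $\delta_1=\delta/25$. After undoing the change to the answers, the stopped processes satisfy $\approx_{\varepsilon/2,\,4\delta_1}$.

Failure has probability at most $2\delta_1$ under $P$ by Lemma 13, and hence at most $8\delta_1$ under $Q$. The unstopped processes therefore satisfy $P\approx_{\varepsilon/2,\,12\delta_1}Q$. Two datasets that differ only at $i$ give the same law of answers under $Q$. Since $12(1+e^{\varepsilon/2})\delta_1\le\delta$, their laws of answers under $P$ satisfy $\approx_{\varepsilon,\delta}$. ∎

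**Lemma 15.** *Retire satisfies part 2 of Theorem 2.*

*Proof.* Condition on a history with no failure before round $j$. Let $V$ be the set of live positions, so that $|V|\ge(1-\eta)n$. Then $T\subseteq V$, and each $v\in V$ lies in $T$ with probability $\theta$. Let $y\sim B_j(T)$, and let $\phi_y$ be a test attaining $\mathrm{err}(y,S_V)$.

Fix $v\in V$ and let $p_v=\Pr[v\in T\mid T\setminus v]$. By Lemma 12, $p_v\le(1+\eta)\theta$. Since $\mathbb Ep_v=\theta$, we get $\mathbb E|p_v-\theta|\le2\eta\theta$. So for $y'\sim B_j(T\setminus v)$,
$$\big|\mathbb E[(\mathbf 1[v\in T]-\theta)\,\phi_{y'}(x_v)]\big|\le2\eta\theta.$$
By Lemma 11(2), the laws $B_j(T)$ and $B_j(T\setminus v)$ are within total variation distance $32L\nu+2e^{-L}/\eta\le\eta$, and they coincide when $v\notin T$. Replacing $y'$ by $y$ therefore costs at most another $2\eta\theta$. Summing over $v\in V$ gives
$$\theta|V|\,\mathbb E\,\mathrm{err}(y,S_V)\le\mathbb E\big[|T|\,\mathrm{err}(y,S_T)\big]+4\eta\theta|V|.$$

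Sets with $|T|<4m/(\eta\nu)=\eta\theta n/2$ contribute at most $\eta\theta|V|$ to the expectation on the right. By Lemma 11(3) and $\mathbb E|T|=\theta|V|$, the other sets contribute at most $(\alpha+4\rho+2\eta)\theta|V|$. Hence $\mathbb E\,\mathrm{err}(y,S_V)\le\alpha+4\rho+7\eta$.

Passing from $S_V$ to $S$ adds at most $2\eta$, and the possibility of an earlier failure adds at most $\eta$. ∎

Lemmas 14 and 15 prove Theorem 2.

### 4.5 Proofs of Theorem 1 and Corollary 3

Given an algorithm $A$ for the task, we answer a query $f_j$ by submitting to Retire the algorithm that applies $f_j$ to each sample and then runs $A$. This algorithm inherits the indistinguishability of $A$. It solves the task on $X$ with tests $\phi\circ f_j$ with the same error.

We may assume $\varepsilon,\delta\le\eta$, at the cost of increasing $c$. Apply Lemma 5 to the output $(f_j,y_j)$, taking as the $i$th comparison algorithm the interaction with $x_i$ replaced by a fixed record. It shows that the expected error on the population exceeds that on the dataset by at most $4(\varepsilon+\delta)\le8\eta$.

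*Proof of Theorem 1.* Take the algorithm of Theorem 10. If $m=0$, answer every query without looking at the data. Otherwise apply Theorem 2 with $\rho=2\eta$. The resulting mechanism is $(\alpha+28\eta)$-accurate, and so $(\alpha+36\eta)$-valid. The bound on its size follows from
$$m\le k,\qquad\sqrt{mk}\le\frac{8n}{\eta^{5/2}},\qquad mk^\gamma\le\frac{64n}{\eta^5}\cdot\frac n{k^{1-\gamma}}.\qquad∎$$

*Proof of Corollary 3.* If $n=n(k,\alpha)\le\eta^4k/64$, then Theorem 10 and Lemma 6 give $M(\alpha+10\eta,2\eta)\le64n^2/(\eta^5k)$. This implies the lower bound. For the upper bound, Lemma 6 gives a $3\eta$-indistinguishable algorithm with error $\alpha$ on $M\lceil2/\eta^2\rceil$ samples. Theorem 2 turns it into a private mechanism that is $(\alpha+22\eta)$-accurate, and so $(\alpha+30\eta)$-valid. ∎

## 5 Conclusions

When a dataset over an unrestricted universe must serve polynomially more analyses than it has records, giving up differential privacy saves only a polylogarithmic factor in data at constant accuracy. Both requirements cost about $\sqrt{kM}$ samples, where $M$ is the cost of a single analysis with one bit of approximate max-information. Max-information was introduced as a sufficient condition for reuse. In this regime it also determines how much reuse is possible.

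Three questions remain. First, is the overhead a fixed power of $\log(k/\delta)$ all the way up to $n=\Theta(k)$? Our squared budgets prevent this. Second, can the loss be made logarithmic in $1/\eta$ as well? Third, can the composition theorem be made computationally efficient?
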